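# Complexity of Hybrid T×W Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A T×W frame is a decreasing dependent product frame whose first dimension is a linear order of times and whose second dimension carries equivalence relations between histories. We show that satisfiability of two-dimensional hybrid logic over all T×W frames is decidable and 2EXPSPACE-complete. The upper bound allows until, since, and the existential operators of both dimensions, but no binders. The lower bound needs only the future diamond and historical possibility, because separated histories can communicate through the order type of time. The full language remains 2EXPSPACE-complete over every MSO-definable class of countable time orders whose sizes have no finite bound. Over the natural numbers, the two diamonds and one time nominal suffice for hardness.

## 1 Introduction

Two-dimensional hybrid logic has two sorts of nominals, each naming one coordinate of a point. If the coordinates are times and histories, we can formalize reasoning such as the following.

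> At noon it will still be possible that everything goes according to Bob's plan. Noon has not come yet. So it is possible now that everything goes according to his plan.

Let $i$ name noon, and let $a$ name the planned history. Read $\Diamond_1$ as "at some later time" and $\Diamond_2$ as "in some history that has not yet diverged from this one." The inference becomes

$$@_i\Diamond_2 a\land\Diamond_1 i\to\Diamond_2 a .$$

It is valid because histories that agree at some time also agree earlier. It also presupposes that "noon" makes sense in every history. These two assumptions define the *T×W frames* of Thomason [18]. Their logic was axiomatized by von Kutschera [11], using an operator for truth in all histories, and by Di Maio and Zanardo [4].

Sano [17] treated T×W frames as an instance of hybrid dependent products. Nishimura [12] uses them to motivate a tableau rule for decreasing frames. He also observes that adding the existential operators $E_1$ and $E_2$ to hybrid product logic destroys termination. This suggests a question about the motivating example itself. Is the hybrid logic of T×W frames, with both existential operators, decidable, and what does the shared time order cost?

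Earlier decidability results cover neighbouring cases. Burgess [1] and Gurevich and Shelah [5] treat trees whose histories are not synchronized. Reynolds [15] treats synchronized histories that never diverge. Over $\mathbb N$, a T×W frame is a synchronous system with one agent who has perfect recall, and its future-time logic is 2EXPTIME-complete (see [6]). We know of no earlier decision procedure for T×W validity over arbitrary linear orders, even without nominals.

In this paper, we prove the following.

- Satisfiability over all T×W frames is 2EXPSPACE-complete for every language between the basic one, which has only $\Diamond_1$ and $\Diamond_2$, and the full one, which adds nominals, $@$, $E_1$, $E_2$, until, and since.
- The full language has the same complexity over every class of countable time orders that is definable in monadic second-order logic (MSO) and has no finite bound on the sizes of its members. Examples are $\mathbb N$, $\mathbb Z$, $\mathbb Q$, the finite orders, and the countable ordinals.
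- Over $\mathbb N$, the basic language with one time nominal is already 2EXPSPACE-hard, whereas the language without nominals and $E_2$ is in 2EXPTIME.

The basic language has no operator that compares two histories after they diverge. Nevertheless, each history can test whether a time has an immediate predecessor, and all histories get the same answer. For the lower bound, we use the order itself as a tape that every history reads.

The upper bound uses quasimodels in the style of [8] and the algebras for countable words of [2]. Saving space by bounding the nesting of limit operations is an idea from one-dimensional temporal logic [14, 16]. We obtain such a bound from a theorem of Jecker [10].

Section 2 gives the semantics, and Section 3 replaces models by quasimodels. Section 4 describes histories by a finite algebra. Sections 5 and 6 prove the upper and lower bounds, respectively.

## 2 Kripke Semantics of Hybrid T×W Logic

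**Definition 2.1.** Fix disjoint countably infinite sets $\mathbf{Prop}$ of variables, $\mathbf{Nom}_1$ of time nominals, and $\mathbf{Nom}_2$ of history nominals. The *full language* $\mathcal L$ is given by

$$\varphi::=p\mid i\mid a\mid\neg\varphi\mid\varphi\land\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf S\,\varphi\mid\Diamond_2\varphi\mid E_2\varphi\mid @_i\varphi\mid @_a\varphi ,$$

where $p\in\mathbf{Prop}$, $i\in\mathbf{Nom}_1$, and $a\in\mathbf{Nom}_2$. We put

$$\Diamond_1\varphi:=\top\,\mathsf U\,\varphi,\qquad E_1\varphi:=(\top\,\mathsf S\,\varphi)\lor\varphi\lor\Diamond_1\varphi .$$

The duals of $\Diamond_k$ and $E_k$ are $\Box_k$ and $A_k$. The *basic language* $\mathcal L_0$ is built from $\mathbf{Prop}$ with $\neg,\land,\Diamond_1,\Diamond_2$.

**Definition 2.2.** A *T×W frame* consists of a nonempty linear order $(T,<)$, a nonempty set $W$ of histories, and equivalence relations $\sim_t$ on $W$ for $t\in T$, such that ${\sim_t}\subseteq{\sim_s}$ whenever $s<t$.

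A *model over $T$* adds a valuation $V$, which assigns sets $V(p)\subseteq T\times W$ and elements $i^V\in T$ and $a^V\in W$. The valuation is *historical* if $(t,w)\in V(p)$ and $w\sim_t w'$ imply $(t,w')\in V(p)$.

**Definition 2.3.** Variables and Boolean connectives are interpreted as usual. The other clauses are:

- $(t,w)\models i$ iff $t=i^V$, and $(t,w)\models a$ iff $w=a^V$.
- $(t,w)\models\varphi\,\mathsf U\,\psi$ iff there is $t'>t$ such that $(t',w)\models\psi$ and $(s,w)\models\varphi$ whenever $t<s<t'$. The clause for $\mathsf S$ is the mirror image.
- $(t,w)\models\Diamond_2\varphi$ iff $(t,w')\models\varphi$ for some $w'\sim_t w$.
- $(t,w)\models E_2\varphi$ iff $(t,w')\models\varphi$ for some $w'\in W$.
- $(t,w)\models @_i\varphi$ iff $(i^V,w)\models\varphi$, and $(t,w)\models @_a\varphi$ iff $(t,a^V)\models\varphi$.

A formula is *satisfiable over* a class $\mathcal C$ of linear orders if it holds at some point of a model over some $T\in\mathcal C$.

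Valuations are arbitrary in [12] and historical in [18]. All our complexity bounds hold under either convention.

First, we remove the nominals. We measure formulae by their number of distinct subformulae.

**Lemma 2.4.** From $\varphi\in\mathcal L$ we can compute in polynomial time a nominal-free formula $\varphi^*$ with the following properties.

i) In any model, $\varphi^*$ is true everywhere or nowhere.

ii) For every $T$, $\varphi$ is satisfiable over $T$ iff $\varphi^*$ is.

There is also such a translation when $\varphi$, but not $\varphi^*$, is restricted to historical valuations.

*Proof.* Obtain $\varphi_1$ by replacing $@_i\psi$ with $E_1(i\land\psi)$ and $@_a\psi$ with $E_2(a\land\psi)$. From now on, regard the nominals as variables. Put $\varphi^*=E_1E_2\varphi_1\land A_1A_2\chi$, where $\chi$ is the conjunction of

$$E_1i,\quad i\to A_2i\land\neg\Diamond_1i,\quad E_2a,\quad a\to A_1a,\quad E_2(a\land\psi)\to A_2(a\to\psi)$$

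for all nominals $i,a$ and subformulae $\psi$ of $\varphi_1$. In the historical case, $\chi$ also contains $p\to\Box_2p$ for each original variable $p$. Clearly i) holds, and a model of $\varphi$ gives a model of $\varphi^*$.

Conversely, take a model of $\varphi^*$. Each $i$ marks exactly one time. Each $a$ marks a nonempty set of histories, which agree on all subformulae of $\varphi_1$ at all times. Put $w\approx w'$ if $w=w'$ or some $a$ marks both. This is an equivalence relation, since the nominals are themselves subformulae.

Let $\sim'_t$ be the equivalence relation generated by $\sim_t$ and $\approx$. These relations decrease with $t$, so they define a T×W frame on $W/{\approx}$. In this frame, each $a$ marks exactly one history.

The old truth value of each subformula $\Diamond_2\psi$ is invariant under $\sim_t$ and $\approx$, hence under $\sim'_t$. It follows by induction that all subformulae of $\varphi_1$ keep their truth values in the quotient. In the historical case, the original variables are invariant under $\sim'_t$ for the same reason. ∎

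## 3 Quasimodels

In Sections 3 and 4, we fix a nominal-free formula $\varphi$ with $n$ subformulae.

A *word* is a labelled countable linear order, possibly finite or empty. We write $u_{<t}$, $u_{\le t}$, and $u_{>t}$ for restrictions of $u$. A *selection* of a word $\sigma$ of sets is a word $r$ with the same domain such that $r(t)\in\sigma(t)$ for all $t$.

**Definition 3.1.** A *type* is a set of subformulae of $\varphi$ that respects $\neg$ and $\land$. A *run* is a word of types that satisfies the clauses for $\mathsf U$ and $\mathsf S$, with membership in place of truth. A *past run* is a prefix of a run that has a last letter.

**Lemma 3.2 (splicing).** Let $\rho$ be a type and $u\rho$ a past run. If $u'\rho v'$ is a run, then so is $u\rho v'$. If $u'\rho v'$ is a past run, then so is $u\rho v'$.

*Proof.* For the first claim, choose a run $u\rho v$. At positions of $\rho v'$, the clause for $\alpha\,\mathsf U\,\beta$ is inherited from $u'\rho v'$.

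Now let $s$ be a position of $u$, and let $t$ be the position of $\rho$. In both $u\rho v$ and $u\rho v'$, there is a witness for $\alpha\,\mathsf U\,\beta$ at $s$ iff either there is one in $(s,t]$, or $\alpha$ belongs to all types in $(s,t]$ and $\alpha\,\mathsf U\,\beta\in\rho$. So the clause at $s$ is inherited from $u\rho v$. The argument for $\mathsf S$ is symmetric.

For the second claim, first extend $u'\rho v'$ to a run. ∎

A state will record the type of a history together with the types of its alternatives.

**Definition 3.3.** A *state* is a pair $(\Delta,\tau)$, where $\Delta$ is a set of types, $\tau\in\Delta$, and for all subformulae $\Diamond_2\psi$ and all $\rho\in\Delta$,

$$\Diamond_2\psi\in\rho\quad\text{iff}\quad\psi\in\textstyle\bigcup\Delta .$$

A word of states has a *set track* $\sigma$ and a *type track*. It is a *thread* if:

i) its type track is a run;

ii) for every position $t$ and every $\rho\in\sigma(t)$, some selection of $\sigma_{\le t}$ is a past run ending in $\rho$.

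Condition ii) concerns only the past, since an alternative history may diverge later.

**Lemma 3.4 (branching).** Let $w$ and $v$ be threads with $w(t)=(\Delta,\tau)$ and $v(s)=(\Delta,\rho)$. There is a word $u$ ending in $(\Delta,\rho)$, with the same set track as $w_{\le t}$, such that $u\,v_{>s}$ is a thread.

*Proof.* As the type track of $u$, take a past run given by condition ii) for $w$, $t$, and $\rho$. By splicing, the type track of $u\,v_{>s}$ is a run. At positions of $u$, condition ii) is inherited from $w$.

Let $s'>s$, and let $\rho'$ belong to the set at $s'$. Take a past run $r'$ given by ii) for $v$, $s'$, and $\rho'$. Since $r'(s)\in\Delta$, condition ii) for $w$ and $t$ gives a past run $r''$ ending in $r'(s)$. By splicing, $r''r'_{>s}$ is the required past run. ∎

**Definition 3.5.** A *level* is a nonempty set $G$ of states such that, for every $(\Delta,\tau)\in G$:

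i) $(\Delta,\rho)\in G$ for all $\rho\in\Delta$;

ii) a subformula $E_2\psi$ belongs to $\tau$ iff $\psi\in\tau'$ for some $(\Delta',\tau')\in G$.

A *quasimodel* is a nonempty word $Q$ of levels such that every $q\in Q(t)$ is the letter at $t$ of some selection of $Q$ that is a thread.

**Lemma 3.6.** Let $T$ be countable. Then $\varphi$ is true everywhere in some model over $T$ iff there is a quasimodel with domain $T$ in which every state $(\Delta,\tau)$ has $\varphi\in\tau$.

*Proof.* Given a model, let $\tau(t,w)$ be the type realized at $(t,w)$, and put

$$\Delta(t,w)=\{\tau(t,w')\mid w'\sim_t w\},\qquad Q(t)=\{(\Delta(t,w),\tau(t,w))\mid w\in W\}.$$

Each $Q(t)$ is a level. Each history yields a thread: condition ii) of Definition 3.3 holds because $w'\sim_t w$ implies $w'\sim_s w$ for all $s\le t$.

Conversely, given $Q$, let $W$ consist of the selections of $Q$ that are threads. Put $w\sim_t w'$ if their set tracks agree at all $s\le t$. This is a T×W frame. Make $p$ true at $(t,w)$ iff it belongs to the type of $w(t)$.

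We show by induction that the same equivalence holds for every subformula. The cases of $\mathsf U$ and $\mathsf S$ follow from the definition of a run, and that of $E_2$ from Definition 3.5. For $\Diamond_2$, let $w(t)=(\Delta,\tau)$. It suffices to show that the types at $t$ of the histories $w'\sim_t w$ are exactly the members of $\Delta$.

They certainly belong to $\Delta$. Given $\rho\in\Delta$, we have $(\Delta,\rho)\in Q(t)$, so there is $v\in W$ with $v(t)=(\Delta,\rho)$. Lemma 3.4 gives a thread $w'=u\,v_{>t}$. It is a selection of $Q$ by Definition 3.5 i). Moreover, $w'\sim_t w$, and its type at $t$ is $\rho$. ∎

## 4 A Finite Algebra for Threads

We recall the algebraic setting of Carton, Colcombet, and Puppis [2].

**Definition 4.1.** A *⊛-monoid* is a set $M$ with a map $\pi$ from words over $M$ to $M$, such that $\pi(m)=m$ and $\pi(\prod_j u_j)=\pi(\prod_j\pi(u_j))$ for products indexed by any countable linear order. A *morphism* preserves these products.

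Thus a map $h$ on words is a morphism onto a ⊛-monoid exactly when $h(\prod_j u_j)$ depends only on the word $(h(u_j))_j$. We call $h(u)$ the *value* of $u$. A set of words is *recognized* by $h$ if it has the form $h^{-1}(F)$.

Let $\eta_k$ be the word over $\{1,\dots,k\}$ with domain $\mathbb Q$ in which every letter occurs densely. It is unique up to isomorphism. The *shuffle* $\{u_1,\dots,u_k\}^\eta$ is obtained from it by substituting $u_j$ for $j$. We write $u^\omega=uuu\cdots$ and $u^{\omega^*}=\cdots uuu$. These three *limit operations* are also defined in every ⊛-monoid, through $\pi$.

A *term* is built from letters by binary concatenation and limit operations. We use the same symbol for a term and the nonempty word it denotes.

**Theorem 4.2 ([2], Section 4 and Theorem 13).**

i) Every MSO-definable set of words over a finite alphabet is recognized by a morphism to a finite ⊛-monoid.

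ii) Under a morphism to a finite ⊛-monoid, every word has the same value as the empty word or some term.

By ii), the image of a morphism can be computed by *saturation*. We start with $1$ and the values of the letters, and close under the four operations. For shuffles, we cycle through the subsets of the elements found so far, reusing space.

The power set $\mathcal P(M)$ is a ⊛-monoid, in which the product of a word of sets is the set of products of its selections. This product is monotone under inclusion.

**Lemma 4.3.** Let $|M|=N$, and suppose that the four operations of $M$ are available as subroutines.

i) Binary products and both powers in $\mathcal P(M)$ are computable in time polynomial in $N$. Shuffles of $k$ elements are computable in space polynomial in $N+k$.

ii) If $\emptyset\ne P'\subseteq P\subseteq\mathcal P(M)$ and $\bigcup P'=\bigcup P$, then $P^\eta\subseteq(P')^\eta$.

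*Proof.* i) Binary products are immediate. By Ramsey's theorem, $X^\omega=\{ab^\omega\mid a,b\in X^+\}$, where $X^+$ is the set of nonempty finite products of members of $X$. The other power is symmetric.

The factors of $\eta_k$ are the empty word, the letters, and $\eta_k$ with an optional first letter and an optional last letter. Identifying all other words with $0$ gives a ⊛-monoid $D_k$ with $O(k^2)$ elements. Its operations can be read off from the following criterion: a word is a factor of $\eta_k$ iff all $k$ letters occur between any two of its positions.

Now $m\in\{X_1,\dots,X_k\}^\eta$ iff $(m,\eta_k)$ is the product in $M\times D_k$ of some word over $\{(x,j)\mid x\in X_j\}$. Saturation decides this within the stated space.

ii) An element of $P^\eta$ is the product of a selection of a shuffle of $P$. At each position labelled by a set outside $P'$, change the label to a member of $P'$ containing the selected element. The result is a shuffle of $P'$ with the same selection. ∎

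**Proposition 4.4.** The threads are recognized by a morphism $h_1$ onto a ⊛-monoid $M_1$ of size $2^{2^{O(n)}}$. Its elements, its four operations, the values of letters, and the accepting set are computable in space $2^{2^{O(n)}}$.

*Proof.* For a subformula $\alpha\,\mathsf U\,\beta$, the condition on runs is a fixed first-order property of three bits of each letter. The same holds for $\mathsf S$. Take a product of at most $n$ fixed monoids from Theorem 4.2 i), and restrict it to the image. We obtain a surjective morphism $h_0$ from words of types to a monoid $M_0$ of size $2^{O(n)}$. The runs are $h_0^{-1}(F_0)$ for a set $F_0$, and all these data are computable in space $2^{O(n)}$.

For a word $\sigma$ of sets of types, let $H_0(\sigma)\in\mathcal P(M_0)$ be the set of values of its selections. Say that $X\subseteq M_0$ *supports* $\Delta$ if, for every $\rho\in\Delta$, there are $x\in X$ and $m\in M_0$ with $x\,h_0(\rho)\,m\in F_0$. Put

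$$O_t(\sigma)=\{X\subseteq M_0\mid X\,H_0(\sigma_{<t})\text{ supports }\sigma(t)\},\qquad O(\sigma)=\bigcap_t O_t(\sigma).$$

For a word $w$ with type track $r$ and set track $\sigma$, define

$$h_1(w)=(h_0(r),H_0(\sigma),O(\sigma)).$$

Then $w$ is a thread iff $h_0(r)\in F_0$ and $\{1\}\in O(\sigma)$. Moreover,

$$X\in O\Big(\prod_j\sigma_j\Big)\quad\text{iff}\quad X\,H_0\Big(\prod_{k<j}\sigma_k\Big)\in O(\sigma_j)\text{ for all }j .$$

Hence $h_1$ is a morphism onto its image $M_1$. For the limit operations, the last equivalence reads as follows.

- $X\in O(\sigma^\omega)$ iff $X\,H_0(\sigma)^k\in O(\sigma)$ for all $k\ge0$.
- $X\in O(\sigma^{\omega^*})$ iff $X\,H_0(\sigma)^{\omega^*}\in O(\sigma)$.
- For $\sigma=\{\sigma_1,\dots,\sigma_k\}^\eta$, we have $X\in O(\sigma)$ iff $X\,H_0(\sigma)\in O(\sigma_j)$ for all $j$.

A value is a bit string of doubly exponential length. We must show that only doubly exponentially many values occur.

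Suppose that $X_0\in O(\sigma)$ and $s<t$. We claim that $O_s(\sigma)\subseteq O_t(\sigma)$. Let $X\in O_s(\sigma)$ and $\rho\in\sigma(t)$. Since $X_0\in O_t(\sigma)$ and $h_0$ is surjective, there is a past run $u_0r$ such that $h_0(u_0)\in X_0$ and $r$ is a selection of $\sigma_{\le t}$ ending in $\rho$. Similarly, there is a past run $ur'$ such that $h_0(u)\in X$ and $r'$ is a selection of $\sigma_{\le s}$ ending in $r(s)$. By splicing, $ur'r_{>s}$ is a past run. This proves the claim.

So if $\sigma$ and $O(\sigma)$ are nonempty, the sets $O_t(\sigma)$ form a finite chain, and $O(\sigma)$ is one of them. It is therefore determined by a single pair $(H_0(\sigma_{<t}),\sigma(t))$. The third component thus takes at most $2^{|M_0|}2^{2^n}+2$ values, which gives the bound on $|M_1|$. The space bound follows from the displayed equivalences, Lemma 4.3, and saturation. ∎

## 5 Upper Bound

Fix a morphism $h$ from words over a finite alphabet $\Sigma$ to a ⊛-monoid $M$ with $N$ elements. Fix also $F\subseteq M$ and a family $\mathcal Q$ of nonempty subsets of $\Sigma$.

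A nonempty word $u$ over $\mathcal Q$ is *covered* if every $q\in u(t)$ is the letter at $t$ of a selection of $u$ with value in $F$. Quasimodels are an instance. We show that the existence of a covered word can be decided in space polynomial in $N+|\Sigma|$.

Let $H(u)\in\mathcal P(M)$ be the set of values of the selections of $u$. This is a morphism.

**Definition 5.1.** Let $x,y\in\mathcal P(M)$. A word $u$ *fits* $(x,y)$ if, for all $t$ and all $q\in u(t)$, the set

$$x\,H(u_{<t})\,\{h(q)\}\,H(u_{>t})\,y$$

meets $F$. We say that $u$ *replaces* $v$ if $H(u)=H(v)$ and $u$ fits every pair that $v$ fits.

A nonempty word is covered iff it fits $(\{1\},\{1\})$. Fitting is preserved when $x$ or $y$ grows. Moreover,

$$\prod_j u_j\text{ fits }(x,y)\quad\text{iff}\quad\text{each }u_j\text{ fits }\Big(x\,H\big(\prod_{k<j}u_k\big),\ H\big(\prod_{k>j}u_k\big)\,y\Big).\tag{$*$}$$

In particular, replacement is transitive and is preserved by products.

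### 5.1 Terms of Small Depth

In a finite monoid, write $x\le_J y$ if $x=ayb$ for some $a,b$. The classes of this preorder are the *$J$-classes*. We use two standard facts (see [13]).

- If $e$ and $f$ are $J$-equivalent idempotents, then $e=cd$ and $f=dc$ for some $c,d$.
- If $f$ is idempotent and $g=fgf$ is $J$-equivalent to $f$, then $g^k=f$ for some $k\ge1$.

**Theorem 5.2 ([10], Section 1.3 and Theorem 2).** In a finite monoid, the greatest length of a chain of $J$-classes containing idempotents equals the greatest $\ell$ such that $(\{1,\dots,\ell\},\max)$ embeds into the monoid. For the monoid of Boolean $N\times N$ matrices, this number is $\lambda=(N^2+N+2)/2$.

The map $X\mapsto\{(m,mx)\mid m\in M,\ x\in X\}$ embeds $\mathcal P(M)$ into that matrix monoid. Hence such chains in $\mathcal P(M)$ have length at most $\lambda$.

The next lemma is in the spirit of the analysis of $J$-classes in [3].

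**Lemma 5.3.** Let $e,f$ be $J$-equivalent idempotents of a finite ⊛-monoid. If $f^\omega be^\omega$ lies in their $J$-class, then $f^\omega be^\omega=f^\omega$. Symmetrically, if $e^{\omega^*}af^{\omega^*}$ lies in their $J$-class, then it equals $f^{\omega^*}$.

*Proof.* Write $e=cd$ and $f=dc$, so that $e^\omega=cf^\omega$. Put $g=f^\omega bcf$. Then $g=fgf$ and $gf^\omega=f^\omega be^\omega$. Thus $g$ is $J$-equivalent to $f$, and $g^k=f$ for some $k\ge1$. Therefore $gf^\omega=g\,g^\omega=g^\omega=f^\omega$. ∎

A term is *normal* if the argument of each $\omega$- or $\omega^*$-power in it has an idempotent $H$-value. Its *depth* is the greatest number of limit operations on a branch of its syntax tree.

**Lemma 5.4.** If there is a covered word, then some normal term of depth at most $5\lambda$ is covered.

*Proof.* By $(*)$, the map recording $H(u)$, the pairs that $u$ fits, and whether $u$ is empty is a morphism with finite image. Theorem 4.2 ii) gives a covered term. We can make it normal, because $\theta^\omega=(\theta^k)^\omega$, and likewise for $\omega^*$. All terms below are normal.

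Call a term *reduced* if none of its limit subterms can be replaced by a term of smaller depth. By induction on depth, every term can be replaced by a reduced term of no greater depth. Indeed, the factors of a concatenation can be treated separately. For a limit term, first reduce its arguments. If the result can be replaced by a term of smaller depth, apply the induction hypothesis to that term. Otherwise, the result is reduced.

Take a reduced covered term and a branch of it. Attach an idempotent to each limit subterm on the branch: the value of the argument for a power, and the value of the subterm itself for a shuffle. Towards the root, these idempotents descend in $\le_J$, so they lie in at most $\lambda$ classes. We show that each class accounts for at most two $\omega$-powers, two $\omega^*$-powers, and one shuffle.

*Powers.* Suppose that three $\omega$-powers have their idempotents in one class. Let $\zeta^\omega$ be the innermost and $\theta^\omega$ the middle one. Put $f=H(\zeta)$ and $e=H(\theta)$.

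As a word, $\theta=\alpha\,\zeta^\omega\beta$, where $\alpha$ is a finite, possibly empty, concatenation of subterms of $\theta$. To see this, descend from $\theta$ to $\zeta^\omega$. In an $\omega$-power, choose the first copy of the argument. In an $\omega^*$-power or a shuffle, the part before any copy of an argument is isomorphic to that whole power or shuffle.

Put $a=H(\alpha)$ and $b=H(\beta)$. Then $e^\omega=e\,e^\omega=af^\omega be^\omega$. The argument of the third power has $\theta^\omega$ as a factor, so $e^\omega$ lies in the class. Hence so does $f^\omega be^\omega$. Lemma 5.3 gives

$$f^\omega be^\omega=f^\omega,\qquad e^\omega=af^\omega .$$

Thus the prefix $\alpha\zeta^\omega$ of $\theta^\omega$ has the same value as $\theta^\omega$. After any position of this prefix, the remainder of the prefix has a value of the form $cf^\omega$. The remainder of $\theta^\omega$ has value $cf^\omega be^\omega$, which is the same. So $\alpha\zeta^\omega$ replaces $\theta^\omega$. It has smaller depth, a contradiction. The case of $\omega^*$ is symmetric.

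*Shuffles.* Suppose that a shuffle of value $e$ properly contains a shuffle of $J$-equivalent value $f$. Write $e=afb$, where $a$ and $b$ are the values of the parts around a copy of the inner shuffle. The value of a shuffle is idempotent and equals both of its infinite powers.

Since $a(fbe)=e=(eaf)b$, Lemma 5.3 gives $fbe=f=eaf$. Hence $e=af=fb$, and then $e=ee=eaf=f$. So $af=f=fb$.

Inside the inner shuffle, the part before any position has a value of the form $fc$, and the part after it has a value of the form $df$. Multiplying by $a$ on the left and $b$ on the right, respectively, changes neither. Thus the inner shuffle replaces the outer one, a contradiction. ∎

### 5.2 The Decision Procedure

**Definition 5.5.** We derive triples of elements of $\mathcal P(M)$ by the following rules.

- $[\mathit{Letter}]$ Derive $(x,H(G),y)$ if the letter $G\in\mathcal Q$ fits $(x,y)$.
- $[\cdot]$ From $(x,m,m'y)$ and $(xm,m',y)$, derive $(x,mm',y)$.
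- $[\omega]$ For idempotent $e$, from $(x,e,e^\omega y)$ and $(xe,e,e^\omega y)$, derive $(x,e^\omega,y)$.
- $[\omega^*]$ For idempotent $e$, from $(xe^{\omega^*},e,y)$ and $(xe^{\omega^*},e,ey)$, derive $(x,e^{\omega^*},y)$.
- $[\eta]$ If $P\subseteq\mathcal P(M)$, $1\le|P|\le N$, and $s\subseteq P^\eta$, then from $(xs,m,sy)$ for all $m\in P$, derive $(x,s,y)$.

**Lemma 5.6 (soundness).** If $(x,m,y)$ is derivable, then some nonempty word $u$ with $H(u)\supseteq m$ fits $(x,y)$.

*Proof.* By induction on the derivation. The case $[\mathit{Letter}]$ is immediate. Otherwise, let $u_1,\dots,u_k$ be words for the premises, in the order listed. For the four remaining rules, take respectively

$$u_1u_2,\qquad u_1u_2^\omega,\qquad u_2^{\omega^*}u_1,\qquad\{u_1,\dots,u_k\}^\eta .$$

By monotonicity, the value of this word contains the middle component of the conclusion. For the same reason, the pair that $(*)$ requires a copy of $u_j$ to fit contains, componentwise, the pair in its premise. ∎

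**Lemma 5.7 (completeness).** If a normal term $\theta$ of depth at most $d$ fits $(x,y)$, then $(x,H(\theta),y)$ has a derivation of height at most $(d+1)(2N+1)$.

*Proof.* By induction on $d$. Write $\theta=\theta_1\cdots\theta_k$, where each factor is a letter or a limit term. For $1\le j\le k$, consider the pair

$$\big(H(\theta_1\cdots\theta_j),\ H(\theta_{j+1}\cdots\theta_k)\big).$$

If $j<j'$ have the same pair, delete $\theta_{j+1},\dots,\theta_{j'}$. This changes neither the total value nor the values before and after any remaining factor. So we may assume $k\le4^N$. A balanced tree of applications of $[\cdot]$, of height at most $2N$, reduces the task to the single factors, with the pairs given by $(*)$.

For a letter, use $[\mathit{Letter}]$. For a power, use $(*)$, the induction hypothesis, and the corresponding rule. For a shuffle, let $P$ be the set of values of its arguments, and put $s=P^\eta$. Choose a nonempty $P'\subseteq P$ with at most $N$ members and the same union. By Lemma 4.3 ii), $s\subseteq(P')^\eta$. Apply $[\eta]$ to $P'$; its premises follow from $(*)$ and the induction hypothesis. ∎

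**Theorem 5.8 (upper bound).** Let $\mathcal C$ be the class of all linear orders, or a fixed class of countable linear orders that is MSO-definable among the countable linear orders. Satisfiability of $\mathcal L$ over $\mathcal C$ is in 2EXPSPACE.

*Proof.* By Lemmas 5.4, 5.6, and 5.7, a covered word exists iff some triple $(\{1\},m,\{1\})$ has a derivation of height at most $(5\lambda+1)(2N+1)$. This height is $O(N^3)$, and a rule instance takes $O(N^2+|\Sigma|)$ bits. By Lemma 4.3, depth-first search finds such a derivation in space polynomial in $N+|\Sigma|$, given subroutines for $M$, $h$, $F$, and $\mathcal Q$.

Satisfaction in a T×W model is expressible in two-sorted first-order logic. By the Löwenheim–Skolem theorem, we may therefore replace the class of all linear orders by that of all countable ones.

Given an input formula, apply Sections 3 and 4 to its translation $\varphi^*$ from Lemma 2.4. Let $\Sigma$ be the set of states. Let $\mathcal Q$ consist of the levels in which every state $(\Delta,\tau)$ has $\varphi^*\in\tau$. Let $M$ be the product of $M_1$ with a fixed finite ⊛-monoid recognizing $\mathcal C$, and choose $F$ so that $h^{-1}(F)$ consists of the threads with domain in $\mathcal C$.

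By Lemmas 2.4 and 3.6, the input is satisfiable over $\mathcal C$ iff there is a covered word. By Proposition 4.4, the numbers $N$ and $|\Sigma|$ and the space used by the subroutines are doubly exponential in a polynomial of the input size. ∎

For comparison with Section 6, we record the version with past operators of the known bound over $\mathbb N$ (see [6]).

**Proposition 5.9.** Satisfiability over $\mathbb N$ of formulae without nominals and $E_2$ is in 2EXPTIME.

*Proof.* For historical valuations, first conjoin $A_1\Box_2A_1(p\to\Box_2p)$ for each variable $p$. This suffices because such formulae see only one $\sim_0$-class.

We claim that $\varphi$ is satisfiable iff there is a level $G$ such that $\varphi$ belongs to the type of one of its states, and every state of $G$ occurs in a thread of order type $\omega$ over $G$. Given a model, take all its states. Conversely, take all these threads as histories and argue as in Lemma 3.6. The thread $u\,v_{>s}$ of Lemma 3.4 again has order type $\omega$, even when $s\ne t$.

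The greatest candidate for $G$ is found by repeatedly deleting states that violate Definition 3.5 i) or occur in no such thread. By Ramsey's theorem, $q$ occurs in such a thread iff $a\,h_1(q)\,a'b^\omega$ is accepting for some values $a,a'$ of finite words over $G$ and some value $b$ of a nonempty finite word over $G$. This test needs only binary products and $\omega$-powers in $M_1$. By the proof of Proposition 4.4, it takes doubly exponential time. ∎

## 6 Lower Bound

The reduction uses three known devices: exponentially long counters on branches [19], simulation of a next-time operator by a second dimension [7], and backward verification of a computation by a tree [9]. Over arbitrary linear orders, we must also synchronize the branches with no means of comparing them directly. This is done in Section 6.3. All reductions take polynomial time.

### 6.1 Forecast Trees

An *instance* consists of a number $n\ge1$ in unary, a set $\Gamma=\{0,\dots,g-1\}$ with $g\le2^n$, a map $f:\Gamma^2\to\Gamma$, and a set $Z\subseteq\Gamma$. Put $D=2^n$ and $K=2^D$, and define

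$$c_k=0\quad(k<0),\qquad c_k=f(c_{k-1},c_{k-K})\quad(k\ge0).$$

The instance is *positive* if $c_k\in Z$ for some $k\ge0$, and *negative* otherwise.

**Lemma 6.1.** Both positivity and negativity are 2EXPSPACE-hard.

*Proof.* Given an input to a 2EXPSPACE problem, build a deterministic one-tape machine that starts on a blank tape, writes the input, decides it, and then stays still. For a polynomially large $n$, we may assume that it uses at most $K-1$ cells and never moves left of its initial cell.

Write its configurations as rows of length $K+1$, with a blank at each end. Concatenate them into a sequence $(\gamma_k)$ in which $\gamma_0$ is the initial head cell, and extend the sequence to the left by blanks. The local transition rule $\delta$ gives

$$\gamma_k=\delta(\gamma_{k-K-2},\gamma_{k-K-1},\gamma_{k-K})\qquad(k\ge1).$$

Let $\Gamma$ consist of codes for triples of cell contents and a new symbol $0$; increase $n$ if necessary so that $g\le2^n$. Put $c_k=(\gamma_k,\gamma_{k-K},\gamma_{k-K-1})$ for $k\ge0$. For $k\ge1$, this triple is a function $f$ of $c_{k-1}$ and $c_{k-K}$, where a second argument $0$ is read as a blank triple. Put $f(0,\cdot)=c_0$. Let $Z$ consist of the triples whose first entry carries the accepting state.

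This proves hardness of positivity. The class 2EXPSPACE is closed under complement, so negativity is hard too. ∎

**Definition 6.2.** A *forecast tree* is a rooted tree whose vertices have finite depth. Each vertex $v$ has a *label* $z(v)\in\Gamma$, a *forecast* $y(v)\in\Gamma$, a *memory* $\mu(v)\in\Gamma\cup\{*\}$, and a *counter* $\kappa(v)\in\{0,\dots,K-1\}$. We require the following.

i) The root has counter $0$ and memory $*$.

ii) Every child of $v$ is either a *restart*, with counter $0$ and memory $y(v)$, or a *continuation*, with counter $\kappa(v)+1$ and memory $\mu(v)$.

iii) Every non-leaf $v$ has a restart child and, if $\kappa(v)<K-1$, a continuation child.

iv) If $\kappa(v)=K-1$, then $\mu(v)\in\{z(v),*\}$.

The tree is *forward* if:

- it has no leaves, and vertices of equal depth have equal labels;
- the root has forecast $f(0,0)$, and $y(v')=f(y(v),z(v'))$ for every child $v'$ of $v$;
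- no forecast is in $Z$, and vertices with memory $*$ have label $0$.

The tree is *backward* if:

- all its maximal branches have the same finite length;
- the root has its label in $Z$, and $z(v)=f(z(v'),y(v))$ for every child $v'$ of $v$;
- every leaf has forecast $0$ and label $f(0,0)$, and has counter $K-1$ or memory in $\{0,*\}$.

**Lemma 6.3.** A forward tree exists iff the instance is negative. A backward tree exists iff it is positive.

*Proof.* From a non-leaf $v$, take a restart and then continuations for as long as possible. Call this path a *probe* of $v$. Either it has $K$ steps, and by iv) ends in a vertex labelled $y(v)$, or it ends earlier in a leaf with memory $y(v)$ and counter less than $K-1$.

In a forward tree, let $z_k$ be the label at depth $k$. The continuations from the root show that $z_0=\dots=z_{K-1}=0$. The probes show that every forecast at depth $k$ equals $z_{k+K}$. The conditions on forecasts now give $z_{k+K}=c_k$ by induction. Hence no $c_k$ with $k\ge0$ is in $Z$.

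In a backward tree, a vertex at distance $j$ from the leaves has label $c_j$ and forecast $c_{j-K}$. We show this by induction on $j$; it is immediate for $j=0$. For $j\ge K$, a probe determines the forecast by the induction hypothesis. For $0<j<K$, a probe ends in a leaf, whose memory condition gives forecast $0$. In both cases, the label is $f(c_{j-1},c_{j-K})=c_j$. The root then shows that the instance is positive.

Conversely, for a negative instance, use label $c_{k-K}$ and forecast $c_k$ at depth $k$. If instead $c_h\in Z$, use a tree of height $h$, with label $c_j$ and forecast $c_{j-K}$ at distance $j$ from the leaves. In each case, give every non-leaf exactly the children required by iii).

A memory other than $*$ at $v$ is then the forecast of the ancestor $\kappa(v)+1$ steps earlier. Memory $*$ occurs only at depths less than $K$. All the conditions follow. ∎

### 6.2 Describing the Trees in the Basic Language

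We represent a vertex by a block of $D$ *nodes*, marked by a variable $p$. A node carries an $n$-bit address $b$, a counter digit $d$, a carry $e$, a restart flag $r$, and binary codes for $z,y,\mu$.

Let $\mathit{first}$ and $\mathit{last}$ express $b=0$ and $b=D-1$. Let $\mathit{legal}$ say that the codes are in range. For each variable $q$, and for any formula $\alpha$, put

$$\begin{aligned}
\boxplus\alpha&:=\Box_2(\alpha\land\Box_1\alpha), & q'&:=\Diamond_1(p\land\Box_1\neg p\land q),\\
\mathit{one}(\alpha)&:=\Diamond_1\alpha\land\neg\Diamond_1(\alpha\land\Diamond_1\alpha), & \mathit{next}&:=p\land\mathit{one}(p).
\end{aligned}$$

Also put $\mathit{full}:=\mathit{last}\land e\land d$. The formula $q'$ reads $q$ at the last node of the current history, if that node exists and lies in the future. Primes on codes apply bit by bit. Equations between codes abbreviate Boolean formulae of polynomial size, and $\oplus$ is exclusive or.

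Let $\mathit{stop}$ be one of $\bot$, $\Box_1\bot$, and a time nominal $i$. The formula $\Theta(\mathit{stop})$ is the conjunction of the following.

1. $p\land\mathit{first}\land r\land(\mu=*)$, and $\boxplus(q\to\Box_2q)$ for every variable $q$ used.
2. $\boxplus(p\to\Diamond_2\Box_1\neg p)$.
3. $\boxplus\big(p\to\mathit{legal}\land(\mathit{first}\to e)\land(r\to\neg d)\land(\mathit{full}\to\mu\in\{z,*\})\big)$.
4. $\boxplus\big(\mathit{next}\to b'=(b+1)\bmod D\big)$.
5. $\boxplus\big(\mathit{next}\land\neg\mathit{last}\to(z',y',\mu',r')=(z,y,\mu,r)\land(e'\leftrightarrow e\land d)\big)$.
6. $\boxplus\big(\mathit{next}\land\mathit{last}\to(r'\land\mu'=y)\lor(\neg r'\land\neg\mathit{full}\land\mu'=\mu)\big)$.
7. $\boxplus\big(p\land p'\land\neg r'\land(b'=b)\land\mathit{one}(p\land\mathit{first})\to(d'\leftrightarrow d\oplus e)\big)$.
8. $\boxplus(p\land\neg\mathit{last}\to\Diamond_2\mathit{next})$.
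9. $\boxplus\big(p\land\mathit{last}\land\neg\mathit{stop}\to\Diamond_2(\mathit{next}\land r')\land(\mathit{full}\lor\Diamond_2(\mathit{next}\land\neg r'))\big)$.

Suppose that $\Theta(\mathit{stop})$ holds at $(t_0,w_0)$. A *moment* is a pair $(t,[w]_{\sim_t})$ with $t\ge t_0$ and $w\sim_{t_0}w_0$. Moments are ordered by time along histories. Since the relations $\sim_t$ decrease, a history through a moment passes through all its predecessors.

The operator $\boxplus$ ranges over all moments and all histories through them. By (1), the variables depend only on the moment. A *node* is a moment satisfying $p$. A later node is a *successor* of it if no node lies between them. A node has *depth* $k$ if it is reached from the initial node in $k$ successor steps. We ignore nodes that have no depth.

**Lemma 6.4.** Consider the nodes satisfying $\mathit{last}$, and discard those that lie after such a node satisfying $\mathit{stop}$. The remaining ones form a forecast tree. Its leaves are exactly its vertices that satisfy $\mathit{stop}$.

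*Proof.* Let $m<m'$ be nodes. By (2), some history through both has $m'$ as its last node. At $m$ on this history, primed variables give the values at $m'$, and $\mathit{next}$ holds iff $m'$ is a successor of $m$. Thus (4)–(6) apply to all successor pairs.

By (4), a node of depth $k$ has address $k\bmod D$. So each vertex ends a block of $D$ nodes. By (5), the values $z,y,\mu,r$ are constant on the block. Let $\kappa$ be the number whose $j$th binary digit is $d$ at address $j$. By (3) and (5), $e$ holds at address $j$ iff all lower digits are $1$. Hence $\mathit{full}$ holds at a vertex iff $\kappa=K-1$, and $r$ implies $\kappa=0$. This gives conditions i) and iv) of Definition 6.2.

If $m<m'$ have the same address in consecutive blocks, exactly one node in $(m,m']$ satisfies $\mathit{first}$. So (7) applies when the later block has $\neg r$, and it makes that block's counter the increment of the earlier one. Together with (6), this gives ii).

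Finally, (9) starts the child blocks required by iii), and (8) completes them. ∎

Conversely, take a forecast tree and expand each vertex into its block of $D$ nodes, with the intended values of the variables. In particular, $r$ holds iff $\kappa=0$. Let $T$ contain times $t_0<t_1<\cdots$, one for each depth of a node.

Place the nodes of depth $k$ at time $t_k$. Subdivide each edge from depth $k$ to depth $k+1$ by one new moment for each time in $(t_k,t_{k+1})$. For every moment $m$ of the resulting tree, introduce a history $w_m$, which follows the tree up to $m$ and then leaves it.

Put $w_m\sim_t w_{m'}$ if $m=m'$, or $t\le t_0$, or both histories pass through the same tree moment at time $t$. Make all variables false away from the nodes. We call the result the *standard model*.

**Lemma 6.5.** The standard model is a T×W model with a historical valuation. If $\mathit{stop}$ holds at the last node of every leaf, then $\Theta(\mathit{stop})$ holds at time $t_0$.

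*Proof.* Histories that share a tree moment share all its predecessors, so the relations decrease. The valuation is historical by construction. The history $w_m$ witnesses (2) at $m$. For a successor $m'$ of $m$, the history $w_{m'}$ satisfies $\mathit{next}$ at $m$, which gives (8) and (9).

The antecedent of (7) holds only when the last node of the history is exactly $D$ nodes later and belongs to a continuation. So (7) is the rule for binary increment. The other conjuncts restate the encoding and Definition 6.2. ∎

Let $\Theta_{\mathrm{fw}}$ be the conjunction of $\Theta(\bot)$, the equation $y=f(0,0)$, and

$$\boxplus\big(\mathit{next}\land\mathit{last}\to y'=f(y,z')\big),\qquad\boxplus\big(p\to y\notin Z\land(\mu=*\to z=0)\big).$$

Let $\Theta_{\mathrm{bw}}(\mathit{stop})$ be the conjunction of $\Theta(\mathit{stop})$, the condition $z\in Z$, and

$$\boxplus\big(\mathit{next}\land\mathit{last}\to z=f(z',y)\big),$$

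$$\boxplus\big(p\land\mathit{stop}\to\mathit{last}\land y=0\land z=f(0,0)\land(\mathit{full}\lor\mu\in\{0,*\})\big).$$

These formulae express all the conditions on forward and backward trees except two. We still need equal labels at equal depths in the first case, and a common finite length of the branches in the second.

### 6.3 Synchronizing the Histories

**Theorem 6.6 (lower bound).** Satisfiability of the basic language $\mathcal L_0$ over all linear orders is 2EXPSPACE-hard.

*Proof.* Take a new variable $o$. Conjoin $\Theta_{\mathrm{fw}}$ with the following formulae.

- (a) $\boxplus(p\lor\Diamond_1p\to o)$ and $\boxplus(o\to\Box_2o\land\Diamond_2\Box_1\neg o)$.
- (b) $\boxplus\big(\Diamond_1(o\land\neg p)\to\Diamond_1\Diamond_1o\big)$.
- (c) $\boxplus\big(\mathit{next}\land\Diamond_1\Diamond_1p\to\Diamond_1(\Diamond_1p\land\neg\Diamond_1\Diamond_1p)\big)$.
- (d) $\boxplus\big(\mathit{next}\to(\Diamond_1\Diamond_1p\leftrightarrow b=z)\big)$.

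The equation $b=z$ makes sense because $\Gamma\subseteq\{0,\dots,D-1\}$. We show that the conjunction is satisfiable iff the instance is negative.

Take a model of it. Let $m$ be a node at time $t$, with a successor $m'$ at time $t'$. We claim that

> $t'$ is the least time after $t$ that has an immediate predecessor in $T$.

Choose a history whose last node is $m'$. On it, $\Diamond_1\Diamond_1p$ holds at a time $s\in[t,t')$ iff the interval $(s,t')$ is nonempty. If $(t,t')$ is empty, then $t$ is the immediate predecessor of $t'$. Otherwise, (c) supplies one.

Now suppose that some $s\in(t,t')$ has an immediate predecessor $s^-$. Then $s^-\ge t$. By (a), the moment at time $s$ below $m'$ satisfies $o\land\neg p$, and some history through it has no later occurrence of $o$. At time $s^-$ on that history, $\Diamond_1(o\land\neg p)$ holds and $\Diamond_1\Diamond_1o$ fails. This contradicts (b), and the claim follows.

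The claim determines $t'$ from $t$ and $T$ alone. So all nodes of depth $k$ lie at one time $t_k$. Every node has a successor, since $\mathit{stop}=\bot$. By (d), the label of a vertex of depth $k$ in the forecast tree is the unique $j<D$ for which the interval

$$(t_{kD+j},\ t_{kD+j+1})$$

is nonempty. Hence vertices of equal depth have equal labels. The tree of Lemma 6.4 is forward, and the instance is negative by Lemma 6.3.

Conversely, take a forward tree, with label $z_k$ at depth $k$. Start with a sequence $t_0<t_1<\cdots$. For every $k$, insert a copy of $\mathbb Q\cap(0,1]$ between $t_{kD+z_k}$ and $t_{kD+z_k+1}$. In the resulting order, the times with an immediate predecessor are exactly $t_1,t_2,\dots$.

Take the standard model over this order, and make $o$ true exactly at the tree moments. Then $\Theta_{\mathrm{fw}}$ holds. The histories $w_m$ give (a). Formula (b) holds because inserted times have no immediate predecessor, and (c) holds because each $t_{k+1}$ has one. Formula (d) holds by the choice of the inserted intervals. ∎

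Call a class of linear orders *unbounded* if, for every natural number $k$, it has a member with at least $k$ points.

**Theorem 6.7.** The following satisfiability problems are 2EXPSPACE-hard:

i) $\mathcal L_0$ over the finite linear orders;

ii) $\mathcal L_0$ with one time nominal, and without $@$, over $\mathbb N$;

iii) $\mathcal L$ over any unbounded class $\mathcal C$.

*Proof.* For i) and ii), let $\mathit{stop}$ be $\Box_1\bot$ and $i$, respectively. Use

$$\Theta_{\mathrm{bw}}(\mathit{stop})\land\Diamond_1\mathit{stop}\land\boxplus(\Diamond_1p\to p).$$

In a model, every node of depth $k$ lies at time $t_0+k$. Every branch therefore ends at the unique time satisfying $\mathit{stop}$, so the tree is backward. Conversely, a backward tree gives a standard model with $t_k=k$, in which $\mathit{stop}$ holds exactly at the time of the final nodes.

For iii), let $\chi=\boxplus(E_2p\land\Diamond_1p\to p)$. Under $\chi$, a successor of a node at time $t$ lies at the least later time satisfying $E_2p$. So nodes of equal depth have equal times. Moreover, $\chi$ holds in every standard model. We distinguish two cases, depending only on $\mathcal C$.

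Suppose that some member of $\mathcal C$ has an infinite ascending sequence. Use $\Theta_{\mathrm{fw}}\land\chi$, together with $\boxplus(p\land E_2(p\land q)\to q)$ for each bit $q$ of $z$. A model gives a forward tree. Conversely, a forward tree gives a standard model along the ascending sequence.

Otherwise, use $\Theta_{\mathrm{bw}}(i)\land\chi$. In a model over $\mathcal C$, the tree has no infinite branch. All its leaves lie at time $i^V$, so they have equal depth, and the tree is backward. Conversely, a backward tree gives a standard model over any sufficiently large member of $\mathcal C$.

In each case, Lemmas 6.1 and 6.3 finish the proof. ∎

Trees were extracted from arbitrary models, and the models we constructed are historical. So both theorems hold under either convention on valuations. With Theorem 5.8, they give our main result.

**Corollary 6.8.** Satisfiability and validity over all T×W frames are 2EXPSPACE-complete for every language between $\mathcal L_0$ and $\mathcal L$. For $\mathcal L$, the same holds over every unbounded MSO-definable class of countable linear orders.

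## 7 Conclusions and Future Work

The hybrid logic of T×W frames is decidable, even with both existential operators, until, and since. Over arbitrary linear time, none of these additions raises the complexity class, because the common time order already connects histories that have diverged. Over $\mathbb N$, the order carries no such information, and one time nominal raises the complexity unless 2EXPTIME = 2EXPSPACE.

### 7.1 Real Time

Theorem 4.2 concerns countable words, so Theorem 5.8 does not cover $T=\mathbb R$. Theorem 6.7 iii) gives 2EXPSPACE-hardness of $\mathcal L$ there. We leave the upper bound open.

### 7.2 Tableau Calculi

The rules of Definition 5.5 act on algebraic values. It remains to find a terminating internalized calculus for T×W frames in the style of [12]. By Theorem 6.6, such a calculus cannot decide validity in doubly exponential time unless 2EXPTIME = 2EXPSPACE.
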